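# A Short Proof of the Local Quadratic Convergence of a Continuous Method for Nondegenerate Linear Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The linear programming method of Herzel, Recchioni, and Zirilli converges locally and quadratically when the minimizer is unique and nondegenerate. This theorem is derived from an exact factorization of the vector field through the reduced costs, using only linear algebra and continuity. A short proof is also given for the local convergence of the companion inexact method at a nonsingular zero of a smooth nonlinear system.

## 1. INTRODUCTION

Vectors of $\mathbf R^n$ are written as columns, $e=(1,\dots,1)^T$, and $X=\operatorname{Diag}(x)$ for $x\in\mathbf R^n$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $S(x^*,\rho)$ for the open ball with center $x^*$ and radius $\rho$. We consider the linear program in canonical form

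$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=0,\quad e^Tx=1,\quad x\ge 0, \tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has rank $m<n$ and $Ae=0$. The objective function is called *normalized* if the minimum value is zero.

In 1984 N. Karmarkar [1] gave a polynomial algorithm for (1.1), and D. A. Bayer and J. C. Lagarias [2] studied the differential equations underlying such algorithms. In 1991 S. Herzel, M. C. Recchioni, and F. Zirilli [3] proposed a different vector field $f$ and integrated it by the linearly implicit Euler scheme. They proved local quadratic convergence to a unique nondegenerate minimizer $x^*$ [3, Theorem 3.4]. This is the theorem announced in the abstract of Zirilli's report [4], and it is our subject.

The flow of $f$ belongs to a family studied by L. Faybusovich [5] and by F. Alvarez, J. Bolte, and O. Brahic [6]. The closest related analysis is that of Yu. G. Evtushenko and V. G. Zhadan [7], who treat projection and Newton methods for fields of this kind. There too the behavior near a nondegenerate vertex is governed by the reduced costs. The integration scheme is now called pseudo-transient continuation. It has been analyzed by C. T. Kelley and D. E. Keyes [8] and, in the presence of invariants, by P. Deuflhard [9].

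The proof in [3] treats the scheme as a perturbed Newton method, in five steps:

(a) The field $f$ is defined near $x^*$ (Lemmas 2.3–2.5 there).

(b) A characterization of minimizers gives $f(x^*)=0$ (Theorem 2.7 and Lemma 2.11).

(c) The matrix $J$ used by the scheme is the derivative of $f$ and is Lipschitz continuous.

(d) A pivoting argument and a computation of the kernel show that $J(x^*)$ is invertible on the constraint subspace (Theorem 2.13).

(e) The perturbation lemma and a Taylor remainder bound give the rate.

A general theorem on pseudo-transient continuation can replace (e), but (a)–(d) are then needed to verify its hypotheses.

We use instead the identity

$$f(x)=-P(x)R\,(x-x^*),$$

where $R$ is the constant diagonal matrix of reduced costs at $x^*$ and $P(x)$ is a projector. Up to $O(\|x-x^*\|)$, the matrix of the linear system solved at $x$ is the same matrix $P(x)R$, which gives the quadratic error. Multiplication by $R$ turns it, to the same accuracy, into the diagonal matrix $R^2$, which gives solvability. Nothing is differentiated, and (b)–(e) are replaced by these two observations. The projector form of the field is known [3, 6], and substituting the reduced costs for $c$ is a familiar device in the study of affine scaling; see for example [10]. Our contribution is the resulting direct proof.

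In Section 2 we construct the reduced costs and factor the field. In Section 3 we prove the theorem. In Section 4, which is independent of the others, we treat the second method of the report [4], due to F. Aluffi-Pentini, V. Parisi, and F. Zirilli [11]. No result of the cited papers is used in the proofs.

## 2. THE USE OF REDUCED COSTS IN THE VECTOR FIELD

Let

$$\Sigma=\{x\mid Ax=0,\ e^Tx=1\},\qquad V=\{u\mid Au=0,\ e^Tu=0\}. \tag{2.1}$$

Since $e$ is orthogonal to the rows of $A$, we have $\dim V=n-m-1$.

**DEFINITION 2.1** [3]. A minimizer $x^*$ of (1.1) is *nondegenerate* if the set $N=\{i\mid x_i^*=0\}$ has $n-m-1$ elements.

**LEMMA 2.2.** *Let (1.1) have a normalized objective function and a unique minimizer $x^*$, which is nondegenerate. Then $AX^*A^T$ is invertible. Moreover $c=r+A^Ty$ for some $r$ and $y$ such that $R=\operatorname{Diag}(r)$ satisfies*

$$Rx^*=0,\qquad V\cap\ker R=\{0\}. \tag{2.2}$$

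*Proof.* If $u\in V$ is nonzero and $u_i\ge0$ for all $i\in N$, then $x^*+tu$ is feasible for small $t>0$, so $c^Tu>0$ by uniqueness. This cannot hold for both $u$ and $-u$, so no nonzero $u\in V$ vanishes on $N$. As $|N|=\dim V$, the space $V$ therefore has a basis $u^i$, $i\in N$, with $u^i_j=\delta_{ij}$ for $j\in N$.

Put $r_i=c^Tu^i>0$ for $i\in N$, and $r_i=0$ otherwise. Then (2.2) holds. The vector $c-r$ is orthogonal to every $u^i$, so $c-r=A^Ty+\lambda e$ for some $y$ and $\lambda$. The inner product with $x^*$ gives $\lambda=0$.

Finally, let $AX^*A^Tz=0$ and $w=A^Tz$. Then $w^TX^*w=0$, so $w$ vanishes outside $N$. For $i\in N$ it follows that $w_i=w^Tu^i=z^TAu^i=0$. Thus $w=0$, and $z=0$ because $A$ has rank $m$. ∎

For $x\in\Sigma$ with $AXA^T$ invertible, put

$$W=A^T(AXA^T)^{-1}A,\qquad P=I-X(W+ee^T). \tag{2.3}$$

The vector field and the matrix that define the method [3, (2.49) and (2.83)] are

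$$f(x)=-(I-xe^T)(I-XW)Xc, \tag{2.4}$$

$$J(x)=-P\operatorname{Diag}(c-WXc)+(c^Tx)I. \tag{2.5}$$

**LEMMA 2.3.** *Under the hypotheses of Lemma 2.2, let $x\in\Sigma$ with $AXA^T$ invertible, and let $d=x-x^*$. Then $P$ maps $\mathbf R^n$ into $V$, and*

$$f(x)=-PRd, \tag{2.6}$$

$$J(x)=-PR+P\operatorname{Diag}(WRd)+(r^Td)I. \tag{2.7}$$

*Proof.* We have $AXW=A$ and $x^TW=0$. Hence $AP=0$, $e^TP=0$, and $(I-xe^T)(I-XW)=P$. Since $WXA^T=A^T$ and $Ax=0$, the term $A^Ty$ of $c$ contributes nothing to (2.4) or (2.5), so we may replace $c$ by $r$ in both. Now substitute $Xr=Rx=Rd$ and $r^Tx=r^Td$, which follow from $Rx^*=0$. ∎

## 3. THE QUADRATIC CONVERGENCE OF THE ALGORITHM

A step of the method solves $[I-h_kJ(x^k)]s^k=h_kf(x^k)$ in $V$. With $\xi_k=1/h_k$, the iteration is

$$[\xi_kI-J(x^k)]s^k=f(x^k),\qquad s^k\in V,\qquad x^{k+1}=x^k+s^k. \tag{3.1}$$

The stepsizes of [3] are $h_k=\alpha_k/\|f(x^k)\|$, with $\alpha_k\ge\alpha>0$ bounded. We allow any choice such that

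$$0\le\xi_k\le\|f(x^k)\|/\alpha. \tag{3.2}$$

**THEOREM 3.1.** *Let (1.1) have a normalized objective function and a unique minimizer $x^*$, which is nondegenerate, and let $\alpha>0$. There are $\rho,K>0$, depending only on $A,c,\alpha$, with the following property. For every $x^0\in S(x^*,\rho)\cap\Sigma$ and every choice (3.2), the iteration (3.1) is well defined, remains in $S(x^*,\rho)\cap\Sigma$, and converges to $x^*$, with*

$$\|x^{k+1}-x^*\|\le K\|x^k-x^*\|^2,\qquad k=0,1,2,\dots. \tag{3.3}$$

*Proof.* Let $x\in\Sigma$, $d=x-x^*\in V$, and $\varepsilon=\|d\|$. Let $0\le\xi\le\|f(x)\|/\alpha$ and $T=\xi I-J(x)$. All estimates below hold for small $\varepsilon$, with thresholds and constants depending only on $A,c,\alpha$.

By Lemma 2.2 and continuity, $W$ and $P$ are defined and bounded near $x^*$. Thus (2.6) gives $\xi=O(\varepsilon)$, and (2.7) gives

$$T=PR+O(\varepsilon). \tag{3.4}$$

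Since $RX=\operatorname{Diag}(Rd)=O(\varepsilon)$, the definition of $P$ gives $RP=R+O(\varepsilon)$. Hence $RT=R^2+O(\varepsilon)$. The diagonal matrices $R^2$ and $R$ have the same kernel, so $R^2$ is injective on $V$ by (2.2). Consequently there is $\sigma>0$ such that, for small $\varepsilon$,

$$\|RTu\|\ge\sigma\|u\|\qquad\text{for all }u\in V. \tag{3.5}$$

By Lemma 2.3, $f(x)\in V$ and $T$ maps $V$ into itself. By (3.5) this map is injective, so $Ts=f(x)$ has exactly one solution $s\in V$. The new point $x+s$ lies in $\Sigma$, and by (2.6) and (3.4) its error $d+s\in V$ satisfies

$$T(d+s)=Td+f(x)=(T-PR)d=O(\varepsilon^2). \tag{3.6}$$

Applying (3.5) to $u=d+s$, we obtain $\|d+s\|\le K\varepsilon^2$ for a constant $K>0$.

Choose $\rho\le1/(2K)$ so small that all of this holds for $\varepsilon<\rho$. Every step from $S(x^*,\rho)\cap\Sigma$ is then defined, satisfies (3.3), and at least halves the error. The theorem follows by induction. ∎

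**REMARK 3.2.** The rule (3.2) was used only to obtain $\xi_k=O(\|x^k-x^*\|)$, which is the estimate (3.43) of [3]. If $f(x^k)=0$, then $s^k=0$, and since the error is at least halved, $x^k=x^*$. So the stepsizes $\alpha_k/\|f(x^k)\|$ are defined until the minimizer is reached.

**REMARK 3.3.** In [3] it is also assumed that $\xi_k\ne c^Tx^k$. In that case the condition $s^k\in V$ is automatic. Indeed $AT=(\xi-c^Tx)A$ and $e^TT=(\xi-c^Tx)e^T$, so every solution of $Ts=f(x)$ in $\mathbf R^n$ lies in $V$.

**REMARK 3.4.** The normalization can be dropped. On $\Sigma$ we have $Wx=0$ and $Px=0$. Adding a multiple of $e$ to $c$ therefore leaves $f$ unchanged and alters $J$ by a multiple of $I-P$, which vanishes on $V$. Thus $c$ and the normalized vector $c-(c^Tx^*)e$ generate the same iteration (3.1).

## 4. THE INEXACT ALGORITHM FOR NONLINEAR SYSTEMS

The remaining convergence rates in the report [4] are those of [11, Theorems 2.1–2.3]. They follow from a single estimate. The argument is the inexact Newton argument of R. S. Dembo, S. C. Eisenstat, and T. Steihaug [12], whose weighted norm is also used in [11]. We only shorten it, by carrying the velocity along with the error.

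Let $\varphi:\mathbf R^n\to\mathbf R^n$ be twice continuously differentiable with Jacobian matrix $G$, and let $F=\varphi^T\varphi$, so that $\nabla F=2G^T\varphi$. Fix $\mu,g>0$ and a symmetric positive definite matrix $D$. Given $x^k$, $v^k$, and $\xi_k=1/h_k>0$, put

$$H_k=2G(x^k)^TG(x^k)+\mu\xi_k^2I+g\xi_kD,\qquad b^k=-\nabla F(x^k)+\mu\xi_kv^k. \tag{4.1}$$

The method chooses $s^k$ and updates according to

$$\|H_ks^k-b^k\|\le\beta_k\|b^k\|,\qquad x^{k+1}=x^k+s^k,\qquad v^{k+1}=\xi_ks^k. \tag{4.2}$$

Such an $s^k$ exists because $H_k$ is positive definite. The exact method is the case $\beta_k=0$.

**THEOREM 4.1.** *Let $\varphi(x^*)=0$, let $G(x^*)$ be invertible, and let $0\le\beta_k\le\beta<1$. There is $\delta>0$ such that $x^k\to x^*$ whenever $\|x^0-x^*\|$, $\|v^0\|$, and all the $\xi_k$ are less than $\delta$. The convergence is then*

(i) *Q-superlinear if $\xi_k=O(\|\nabla F(x^k)\|)$ and $\beta_k\to0$;*

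(ii) *Q-quadratic if $\xi_k=O(\|\nabla F(x^k)\|^2)$ and $\beta_k=O(\|\nabla F(x^k)\|)$.*

*Proof.* Put $L=2G(x^*)^TG(x^*)$, $d^k=x^k-x^*$, $a_k=\|Ld^k\|$, and $t_k=a_k+\|v^k\|$. Since $L$ is invertible, $a_k$ and $\|d^k\|$ agree up to constant factors. For small $t_k$ and $\xi_k$ we have $G(x^k)=G(x^*)+O(a_k)$ and $\varphi(x^k)=G(x^*)d^k+O(a_k^2)$. Hence

$$H_k=L+O(a_k+\xi_k),\qquad b^k=-Ld^k+O(a_k^2+\xi_kt_k).$$

In particular $H_k^{-1}$ is bounded, and $\|H_ks^k\|\le2\|b^k\|$ gives $s^k=O(a_k+\xi_kt_k)$. From the identity

$$Ld^{k+1}=(H_ks^k-b^k)+(b^k+Ld^k)+(L-H_k)s^k$$

and (4.2) we obtain constants $C,\eta>0$ such that, whenever $t_k,\xi_k\le\eta$,

$$a_{k+1}\le\beta_ka_k+C(a_k^2+\xi_kt_k),\qquad \|v^{k+1}\|\le C\xi_kt_k. \tag{4.3}$$

Decrease $\eta$ so that $q=\beta+3C\eta<1$, and take $\delta=\eta/(1+\|L\|)$. Then $t_0\le\eta$. Adding the inequalities (4.3) gives $t_{k+1}\le qt_k$ by induction, so $t_k\to0$.

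Finally, $\nabla F(x^k)=O(a_k)$. The first inequality in (4.3) therefore gives $a_{k+1}\le(\beta_k+O(t_k))a_k$ in case (i), and $a_{k+1}=O(a_k^2)$ in case (ii). ∎

## REFERENCES

1. N. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica* 4:373–395 (1984).
2. D. A. Bayer and J. C. Lagarias, The nonlinear geometry of linear programming. I. Affine and projective scaling trajectories, *Trans. Amer. Math. Soc.* 314:499–526 (1989).
3. S. Herzel, M. C. Recchioni, and F. Zirilli, A quadratically convergent method for linear programming, *Linear Algebra Appl.* 152:255–289 (1991); Appendix 2 of [4].
4. F. Zirilli, *Numerical Optimization*, Final Technical Report, European Research Office of the U.S. Army, London; DTIC AD-A254 575.
5. L. Faybusovich, Dynamical systems which solve optimization problems with linear constraints, *IMA J. Math. Control Inform.* 8:135–149 (1991).
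6. F. Alvarez, J. Bolte, and O. Brahic, Hessian Riemannian gradient flows in convex programming, *SIAM J. Control Optim.* 43:477–501 (2004).
7. Yu. G. Evtushenko and V. G. Zhadan, Stable barrier-projection and barrier-Newton methods in linear programming, *Comput. Optim. Appl.* 3:289–303 (1994).
8. C. T. Kelley and D. E. Keyes, Convergence analysis of pseudo-transient continuation, *SIAM J. Numer. Anal.* 35:508–523 (1998).
9. P. Deuflhard, *Adaptive Pseudo-transient Continuation for Nonlinear Steady State Problems*, ZIB-Report 02-14, Berlin, 2002.
10. R. D. C. Monteiro, T. Tsuchiya, and Y. Wang, A simplified global convergence proof of the affine scaling algorithm, *Ann. Oper. Res.* 47:443–482 (1993).
11. F. Aluffi-Pentini, V. Parisi, and F. Zirilli, An inexact continuous method for the solution of large systems of equations and complementarity problems; reprinted as Appendix 1 of [4].
12. R. S. Dembo, S. C. Eisenstat, and T. Steihaug, Inexact Newton methods, *SIAM J. Numer. Anal.* 19:400–408 (1982).
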